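# A Cubic Lower Bound for Embedding Angles into $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**— How many dimensions of $\ell_1$ does it take to preserve the angles between unit vectors up to a factor $1+\epsilon$? For the circle, Andoni, Charikar, Neiman and Nguyen showed that the answer is $\Theta(1/\epsilon)$. We ask the question for spheres of higher dimension. We prove that $O(\epsilon^{-3}\log n)$ dimensions suffice for any $n$ unit vectors, and that for $n\ge\epsilon^{-4}$ this is optimal in the worst case, even for nonlinear maps that depend on the data. Angles therefore cost a factor $1/\epsilon$ more than Euclidean distances. For the whole sphere $S^2$ we show that the answer is $\Theta(\epsilon^{-3/2})$. For $S^m$ with $m$ fixed we prove a lower bound of order $\epsilon^{-3m/(m+2)}$. When $m$ is large in terms of $\delta>0$, we place the answer between $c_\delta m\epsilon^{-3+\delta}$ and $O(m\epsilon^{-3}\log(1/\epsilon))$.

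The lower bounds come from showing that the cost of a great circle and the cost of the local Euclidean geometry multiply.

**Keywords**— dimension reduction, angular distance, metric embedding

## 1. INTRODUCTION

We equip the unit sphere $S^m\subset\mathbb R^{m+1}$ with the angular metric $\angle(x,y)=\arccos(x\cdot y)$. For $X\subseteq S^m$, a map $F:X\to\ell_1^d$ has *distortion* at most $1+\epsilon$ if, after scaling,
$$\angle(x,y)\le\|F(x)-F(y)\|_1\le(1+\epsilon)\angle(x,y)\qquad\text{for all }x,y\in X.$$
Let $\dim_\epsilon(X)$ be the least $d$ for which such a map exists. Throughout, $0<\epsilon\le1/2$.

A random hyperplane separates $x$ from $y$ with probability $\angle(x,y)/\pi$, so the sphere embeds isometrically into $L_1$. This fact underlies hyperplane rounding [11] and similarity hashing [6]. General $n$ point subsets of $L_1$ need polynomially many dimensions at constant distortion [5], [2], [16], but subsets of the sphere are much better behaved. With $O(\epsilon^{-2}\log n)$ coordinates in $\ell_1$ one can preserve their Euclidean distances up to a factor $1+\epsilon$ (see [10]), or their angles up to an additive $\epsilon$ (see [6], [15]). One might expect the same number to preserve angles up to a factor $1+\epsilon$.

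The case $m=1$ is the building block of the near linear lower bound of Andoni, Charikar, Neiman and Nguyen [2]. Guided by the Borsuk–Ulam theorem, they showed that a long cycle needs $\Omega(1/\epsilon)$ dimensions, which is tight. (The whole circle does not embed isometrically even into infinite dimensional $\ell_1$ [9].) We have not found the question studied for $m\ge2$, although some bounds follow from known results. Differentiating an embedding of $S^m$ gives a linear embedding of $\ell_2^m$. For fixed $m$, this needs $\Omega(\epsilon^{-2(m-1)/(m+2)})$ dimensions, by a theorem of Bourgain, Lindenstrauss and Milman [4]. For the different problem of approximating angles additively by hyperplane cuts, Bilyk and Lacey [3] determined the number of cuts to be $\epsilon^{-2m/(m+1)}$ up to logarithmic factors.

None of these exponents exceeds 2. The counting arguments of Larsen and Nelson [13] and Alon and Klartag [1] also stop at $\epsilon^{-2}\log n$. So does the linear theory: every $m$ dimensional subspace of $L_1$ embeds in $O(m/\epsilon^2)$ dimensions, by a recent theorem of Reis and Rothvoss [17] that Li [14] proved nearly optimal. We show that for angles the right exponent is 3.

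**Theorem 1.** *Every set $X$ of $n\ge2$ unit vectors, in any dimension, has $\dim_\epsilon(X)=O(\epsilon^{-3}\log n)$. If $n\ge\epsilon^{-4}$, some such set has $\dim_\epsilon(X)=\Omega(\epsilon^{-3}\log n)$.*

We also settle the first case beyond the circle, where the results above give only $\Omega(1/\epsilon)$.

**Theorem 2.** $\dim_\epsilon(S^2)=\Theta(\epsilon^{-3/2})$.

As the dimension of the sphere grows, the exponent tends to 3.

**Theorem 3.** *For $m\ge2$ we have $\dim_\epsilon(S^m)=O(m\epsilon^{-3}\log(1/\epsilon))$. Moreover:*

*(a) $\dim_\epsilon(S^m)\ge c_m\,\epsilon^{-3m/(m+2)}$;*

*(b) for every $\delta>0$ and all $m\ge m_0(\delta)$, $\dim_\epsilon(S^m)\ge c_\delta\, m\,\epsilon^{-3+\delta}$.*

We do not determine the exact exponent for fixed $m\ge3$. A cubic dependence on the error also appears in work of Dirksen, Mendelson and Stollenwerk [8]. Their bounds concern the additive error of Gaussian hyperplane tessellations, in terms of Gaussian width, whereas our lower bounds apply to all maps into $\ell_1^d$.

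### 1.1. Techniques

The lower bounds of [5], [2] go through the notion of *stretch* [7]. An embedding is viewed as a distribution over maps to the line, and one shows that some of these maps have a large Lipschitz constant. This cannot prove Theorem 2 or Theorem 3, because $S^m$ has an embedding of stretch $O(\sqrt m/\epsilon)$ (see Section 4.1).

We draw a different conclusion from the antipodal charging inequality of [2]. Somewhere on each great circle, almost all of the motion takes place in only $O(\epsilon d)$ coordinates. By the Pythagorean theorem, the same coordinates carry most of the motion in every other direction as well. A Euclidean lower bound can then be applied to $O(\epsilon d)$ coordinates rather than $d$. The remaining coordinates carry a small constant fraction of each distance, which is far more than $\epsilon$, so they cannot be discarded. We prove Euclidean lower bounds that tolerate them.

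The upper bounds in Theorems 1 and 3 come from random sampling. The upper bound for $S^2$ is deterministic. It combines a quadrature rule with a representation of points of the sphere by arcs of a circle.

### 1.2. Organization

Section 2 fixes notation. Section 3.2 treats a single great circle, and Sections 3.3 and 3.4 prove the lower bounds for finite sets and for whole spheres. Section 4 contains the embeddings.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm. For a set $J$ of coordinates, $\|z\|_{J^c}=\sum_{j\notin J}|z_j|$. The uniform probability measure on a sphere is $\sigma$, and $G$ is a standard Gaussian variable. Constants are positive and depend only on their subscripts. Those implicit in $O$, $\Omega$, $\lesssim$ and $\asymp$ are absolute.

**Definition 1.** A map $F$ is an *$\epsilon$-embedding* if $(1-\epsilon)\angle(x,y)\le\|F(x)-F(y)\|\le\angle(x,y)$ for all $x,y$.

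A map of distortion $1+\epsilon$ can be scaled to an $\epsilon$-embedding. In the lower bounds we may assume that $\epsilon$ is below an absolute constant. Indeed, at distortion $3/2$, a set of $n$ orthonormal vectors needs $\Omega(\log n)$ dimensions by a volume argument, and $S^m$ needs at least $m$.

The following claim will transfer sparsity from a pair of points to any point that is almost between them.

**Claim 1.** *For $a,b,z\in\ell_1^d$ and any set $J$ of coordinates,*
$$\|z-a\|_{J^c}\le\|b-a\|_{J^c}+\tfrac12\big(\|z-a\|+\|z-b\|-\|a-b\|\big).$$

*Proof:* Put $e_j=\frac12(|z_j-a_j|+|z_j-b_j|-|a_j-b_j|)$. The triangle inequality gives $e_j\ge0$ and $|z_j-a_j|\le|b_j-a_j|+e_j$. Sum over $j\notin J$. ∎

## 3. THE LOWER BOUNDS

### 3.1. Proof Overview

On a great circle, every coordinate of an embedding takes equal values at some antipodal pair. If antipodal distances are nearly preserved, most of the variation of the coordinates occurs within $O(\epsilon)$ of these pairs. A typical point of the circle is that close to the pairs of only $O(\epsilon d)$ coordinates.

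For Theorem 1 we take a cycle and place a small copy of a hard Euclidean set next to the midpoint of each edge. One of the copies is mapped mostly into $O(\epsilon d)$ coordinates. If $d$ is too small, this gives an impossibly short description of the set. For Theorems 2 and 3 a tangent space plays the role of the copy.

### 3.2. A Single Great Circle

**Lemma 2.** *Let $\eta,\tau>0$, and let $\gamma:\mathbb R/2\pi\mathbb Z\to\ell_1^d$ be $1$-Lipschitz with $\|\gamma(t+\pi)-\gamma(t)\|\ge\pi-\eta$ for all $t$. Then for every $t$ in a set of positive measure, $\gamma'(t)$ exists and there is a set $J$ with*
$$|J|\le3\eta d/\tau,\qquad\|\gamma'(t)\|_{J^c}\le\tau.$$

*Proof:* By continuity, for each $j$ there is $t_j$ with $\gamma_j(t_j)=\gamma_j(t_j+\pi)$. Let $\Delta_j(t)\in[0,\pi/2]$ be the distance from $t$ to $\{t_j,t_j+\pi\}$. For $|t-t_j|\le\pi/2$,
$$|\gamma_j(t+\pi)-\gamma_j(t)|\le\Big|\int_{t_j}^t\big(|\gamma_j'(s)|+|\gamma_j'(s+\pi)|\big)\,ds\Big|.$$
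Integrating over these $t$ gives the continuous form of inequality (4) of [2]:
$$\int_0^\pi|\gamma_j(t+\pi)-\gamma_j(t)|\,dt\le\int_0^{2\pi}|\gamma_j'(s)|\Big(\frac\pi2-\Delta_j(s)\Big)ds.$$
Sum over $j$ and use $\|\gamma'\|\le1$. For a uniformly random $t$, we obtain
$$\mathbb E\sum_j|\gamma_j'(t)|\,\Delta_j(t)\le\eta/2 .$$
Let $J=\{j:\Delta_j(t)\le2\eta/\tau\}$. Then $\mathbb E\|\gamma'(t)\|_{J^c}\le\tau/4$ and $\mathbb E|J|\le4\eta d/(\pi\tau)$. By Markov's inequality, the two conclusions fail with total probability at most $1/4+4/(3\pi)<1$. ∎

### 3.3. Finite Sets

Let $L=\epsilon^{-2}\ln n$. We need to know that a set lying mostly in few coordinates has a short description, however many other coordinates there are.

**Lemma 3.** *Let $1/L\le\kappa\le1/4$ and $w>0$. Let $P\subset\ell_1^d$ have at most $n$ points and diameter at most $3/2$. Suppose that $|J|\le\kappa L$ and $\|p-p'\|_{J^c}\le w$ for all $p,p'\in P$. Then the points of $P$ can be given binary labels of a fixed length, at most*
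$$\big(2\kappa\log_2(14/\kappa)+60w^2\big)L+2,$$
*such that the labels of $p$ and $p'$ determine $\|p-p'\|$ up to an additive $2\epsilon$. The length and the decoding rule depend only on $n,\epsilon,\kappa,w$.*

We first use this lemma to prove the lower bound in Theorem 1. Fix absolute constants $\kappa,\beta\in(0,1/4)$ with
$$2\kappa\log_2(14/\kappa)+60(6\beta)^2\le10^{-5}.\tag{1}$$
Let $\epsilon$ be sufficiently small and $n\ge\epsilon^{-4}$. Put
$$k=\lceil1/\epsilon\rceil,\quad \ell=\pi/k,\quad\rho=\beta\ell,\quad M=\lfloor n/(6k)\rfloor,\quad s=\lfloor(40\epsilon)^{-2}\rfloor.$$
Then $s\ge\epsilon^{-2}/3200$ and $M/s\ge\epsilon^3n\ge n^{1/4}$.

*The point set:* We start from the Euclidean sets of [13]. Given a tuple $\mathcal S=(S_1,\dots,S_M)$ of $s$-element subsets of $\{1,\dots,M\}$, let $Y\subset\mathbb R^M$ consist of the basis vectors $e_1,\dots,e_M$ and the vectors $y_h=s^{-1/2}\sum_{j\in S_h}e_j$. Its diameter is $\sqrt2$. We have $|y_h-e_j|=\sqrt2$ if $j\notin S_h$, while
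$$|y_h-e_j|=\sqrt{2-2/\sqrt s}\le\sqrt2-28\epsilon\qquad\text{if }j\in S_h.\tag{2}$$
In $\mathbb R^2\oplus\mathbb R^M$ let $c(t)=(\cos t,\sin t,0)$. The set $X_{\mathcal S}$ consists of the unit vectors
$$a_i=c(i\ell),\qquad z_{i,y}=\cos\rho\cdot c\big((i+\tfrac12)\ell\big)+\sin\rho\cdot y\qquad(i\in\mathbb Z/2k\mathbb Z,\ y\in Y).$$
It has at most $2k(2M+1)\le n$ points, and may be padded to exactly $n$.

Since $\angle(z_{i,y},z_{i,y'})=2\arcsin(\frac12|y-y'|\sin\rho)$, we have
$$(1-\epsilon)\rho|y-y'|\le\angle(z_{i,y},z_{i,y'})\le\rho|y-y'|.\tag{3}$$
Since the exponential map of the sphere is 1-Lipschitz,
$$\angle(a_i,z_{i,y})=\angle(a_{i+1},z_{i,y})\le\sqrt{\ell^2/4+\rho^2}\le\ell/2+\beta^2\ell.\tag{4}$$

*Finding a sparse copy:* Suppose that every $X_{\mathcal S}$ has an $\epsilon$-embedding $F$ in dimension $d\le\kappa\beta^2L/(19\epsilon)$. Define $\gamma$ by $\gamma(i\ell)=F(a_i)$ and linear interpolation. This curve is 1-Lipschitz, and its antipodal distances are at least $(1-\epsilon)\pi-\ell\ge\pi-2\pi\epsilon$. Lemma 2 with $\tau=\beta^2$ gives an index $i$ and a set $J$ with
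$$|J|\le19\epsilon d/\beta^2\le\kappa L,\qquad\|F(a_{i+1})-F(a_i)\|_{J^c}\le\beta^2\ell.$$
By Claim 1 and (4), every $y\in Y$ satisfies
$$\|F(z_{i,y})-F(a_i)\|_{J^c}\le(2\beta^2+\epsilon/2)\ell\le3\beta\rho.$$
So Lemma 3 applies, with $w=6\beta$, to the points $F(z_{i,y})/\rho$ for $y\in Y$. By (3), their distances differ from those of $Y$ by at most $3\epsilon$.

*Counting:* The $2M$ labels, listed in order, determine all distances in $Y$ up to $5\epsilon$. By (2) they determine $\mathcal S$. There are $\binom Ms^M$ tuples, so the length of a label is at least
$$\frac12\log_2\binom Ms\ge\frac s2\log_2\frac Ms\ge\frac{L}{25600}.$$
By (1), the length is at most $10^{-5}L+2$. This is a contradiction for small $\epsilon$, and so some $X_{\mathcal S}$ needs $\Omega(L/\epsilon)$ dimensions.

*Proof of Lemma 3:* Translate so that $0\in P$. A label has two parts, one for $J$ and one for its complement.

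Add zero coordinates so that $|J|=K=\lceil\kappa L\rceil$, and note that $K\le2\kappa L\le L/2$. Choose independent uniform $\xi_j\in[0,1)$, and let $Q(p)=(\lfloor Lp_j+\xi_j\rfloor)_{j\in J}$. The variable $|Q(p)_j-Q(p')_j|$ has mean $L|p_j-p'_j|$ and lies in an interval of length 1. By Hoeffding's inequality, $\|Q(p)-Q(p')\|/L$ is within $\epsilon$ of $\sum_{j\in J}|p_j-p'_j|$, except with probability $2e^{-2\epsilon^2L^2/K}\le2n^{-4}$. If this holds for all pairs, then $\|Q(p)\|\le2L$ for all $p$, because $Q(0)=0$. The number of such integer vectors is at most
$$2^K\binom{\lfloor2L\rfloor+K}{K}\le(14/\kappa)^K.$$
The first part of the label is the index of $Q(p)$ among them.

For the other coordinates we use a parity sketch in the style of [12]. For each $j\notin J$, take an independent Poisson process of rate $1/(2w)$ on $\mathbb R$. Count its points between $0$ and $p_j$, add the counts over $j\notin J$, and give $p$ the parity of the total. Two points with $\|p-p'\|_{J^c}=t$ receive different bits with probability $(1-e^{-t/w})/2$. On $[0,w]$ this function has derivative at least $1/(2ew)$. Repeat independently $\lceil60w^2L\rceil\ge8e^2w^2L$ times. By Hoeffding's inequality, the fraction of differing bits is within $\epsilon/(2ew)$ of its mean except with probability $2n^{-4}$, and it then determines $t$ up to $\epsilon$.

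A union bound over pairs shows that some choice of the randomness works for all of $P$. ∎

### 3.4. Whole Spheres

Here the Euclidean ingredient is a bound for linear maps. Part (a) below is the bound of [4], extended to allow half of the mass to be arbitrary.

**Lemma 4.** *Let $m\ge2$ and $0<\alpha\le1$. Let $\mu$ be a probability measure on $S^{m-1}$ with at least half of its mass on $N$ points. Put $\nu=\mu-\sigma$ and $h(z)=\int|u\cdot z|\,d\nu(u)$. Suppose that $|h(z)|\le\alpha|z|/\sqrt m$ for all $z\in\mathbb R^m$. Then*

*(a) $N\ge c_m\alpha^{-2(m-1)/(m+2)}$;*

*(b) $N\ge c_r\,m\,\alpha^{-2+18/r}$ for every integer $r$ with $2\le r<m$.*

We first derive the lower bounds in Theorem 3. The case $m=2$ of part (a) is the lower bound in Theorem 2.

Let $F:S^m\to\ell_1^d$ be an $\epsilon$-embedding with $\epsilon\le1/32$. By the theorems of Rademacher and Fubini, there is a great circle at almost every point of which $F$ is differentiable as a map on $S^m$. Apply Lemma 2 to this circle with $\eta=\pi\epsilon$ and $\tau=1/64$. We obtain a derivative $T:\mathbb R^m\to\ell_1^d$ of $F$, a unit vector $v$ and a set $J$ such that
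$$(1-\epsilon)|y|\le\|Ty\|\le|y|\ \text{ for all }y,\qquad|J|=O(\epsilon d),\qquad\|Tv\|_{J^c}\le1/64.$$

For any unit vector $y$, the parallelogram law gives $\frac12(|v+y/4|+|v-y/4|)\le1+1/32$. Claim 1 with $a=-Tv$, $b=Tv$ and $z=\pm Ty/4$ therefore gives
$$\|Tv\pm Ty/4\|_{J^c}\le\tfrac1{32}+\tfrac1{32}+\epsilon\le\tfrac3{32}.$$
Subtracting the two vectors, we get $\|Ty\|_{J^c}\le3/8$.

Let $T_j$ be the rows of $T$, let $W=\sum_j|T_j|$, and let $\bar c=\int|u_1|\,d\sigma\le1/\sqrt m$. Averaging over unit $y$ shows that $1-\epsilon\le\bar cW\le1$ and $\bar c\sum_{j\notin J}|T_j|\le3/8$. Let $\mu$ put mass $|T_j|/W$ at $T_j/|T_j|$ for each nonzero row. More than half of the mass comes from $J$, and
$$|h(z)|=\bar c\,\Big|\frac{\|Tz\|}{\bar cW}-|z|\Big|\le\frac{2\epsilon|z|}{\sqrt m}.$$
Lemma 4 with $\alpha=2\epsilon$ and $N=O(\epsilon d)$ now gives both parts of Theorem 3. For part (b), take $r=\max\{2,\lceil18/\delta\rceil\}$ and $m_0=r+1$.

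*Proof of Lemma 4:* For $k\ge1$ let
$$s_k=\int u_1^{2k}\,d\sigma=\prod_{i=0}^{k-1}\frac{2i+1}{m+2i},\qquad D_k=\iint(u\cdot u')^{2k}\,d\nu\,d\nu=\iint(u\cdot u')^{2k}\,d\mu\,d\mu-s_k.$$
The number $D_k$ is nonnegative, being the squared norm of $\int u^{\otimes2k}d\nu$. As in the Welch bound [18], we isolate the diagonal terms. Those of the $N$ points contribute at least $1/(4N)$ to the last integral, so
$$D_k\ge\frac1{8N}\quad\text{whenever}\quad s_k\le\frac1{8N}.\tag{5}$$
For integers $1\le r<m$, the product formula gives
$$s_k\le\frac1m\prod_{i=1}^{k-1}\frac{2i+1}{2i+1+r}\le\frac{C_rk^{-r/2}}m.\tag{6}$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^m$. For $t\ge0$ put $\phi_t(b)=\mathbb E|b+tG|$ and
$$h_t(x)=\mathbb E\,h(x+tZ)=\int\phi_t(u\cdot x)\,d\nu(u).$$
The hypothesis implies $|h_t(x)|\le\alpha(|x|/\sqrt m+t)$. Standard Gaussians $G,G'$ with correlation $\zeta$ satisfy
$$\mathbb E|GG'|=\tfrac2\pi\big(\sqrt{1-\zeta^2}+\zeta\arcsin\zeta\big)=\tfrac2\pi+\sum_{k\ge1}a_k\zeta^{2k}.$$
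The second derivative of this function is $\frac2\pi(1-\zeta^2)^{-1/2}$, so $a_k\asymp k^{-5/2}$. Since $\nu$ has total mass zero, for $t\le1$ the variable $h_t(\sqrt{1-t^2}Z)$ has mean zero, and
$$\mathbb E\,h_t\big(\sqrt{1-t^2}\,Z\big)^2=\sum_{k\ge1}a_k(1-t^2)^{2k}D_k.\tag{7}$$

For part (a), take $t=0$ in (7) and $r=m-1$ in (6). Then (5) applies to all $k\ge k_0=\lceil C_mN^{2/(m-1)}\rceil$, and
$$\alpha^2\gtrsim k_0^{-3/2}/N\ge c_mN^{-(m+2)/(m-1)}.$$

For part (b) we use the following estimate.

**Claim 5.** *For $0<t\le1$, integers $r\ge2$ and $x\in\mathbb R^m$,*
$$\sqrt m\,|\nabla h_t(x)|\le C_r\,\alpha^{1-2/r}\,t^{-1}\big(1+|x|/\sqrt m\big).$$

We may assume $N\le m/\alpha^2$. By (6), we can apply (5) with $k=\lceil C_r\alpha^{-4/r}\rceil$. Take $t^2=1/(2k)$, so that $(1-t^2)^{2k}\ge1/4$. Then (7), the Gaussian Poincaré inequality and Claim 5 give
$$\frac{k^{-5/2}}N\lesssim\mathbb E\big|\nabla h_t\big(\sqrt{1-t^2}\,Z\big)\big|^2\le\frac{C_r\alpha^{2-4/r}k}{m}.$$
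Rearranging gives (b). ∎

*Proof of Claim 5:* Fix $y$ with $|y|=\sqrt m$. Write $b=u\cdot y$, $B=\alpha^{-1/(2r)}$ and $R=1+|x|/\sqrt m$. We first show that
$$\int_{|b|>B}|b|\,d(\mu+\sigma)\le C_r\alpha B.\tag{8}$$

Define $\chi_1$ by $\chi_1''(b)=e^{-b^2}(1-e^{-b^2})^r$ and $\chi_1(0)=\chi_1'(0)=0$, and put $\chi(b)=B\chi_1(b/B)$. The function $\phi_s''$ is twice the Gaussian density of variance $s^2$. Expanding the $r$th power therefore writes $\chi$ as a constant plus a linear combination of the functions $\phi_{B/\sqrt{2i}}$, $1\le i\le r+1$, with coefficients depending only on $r$. Since $|\int\phi_s(b)\,d\nu|=|h_s(y)|\le2\alpha B$ for $s\le B$, we get $|\int\chi(b)\,d\nu|\le C_r\alpha B$.

Also $0\le\chi(b)\le B^{-2r-1}b^{2r+2}$, so $\int\chi(b)\,d\sigma\le\alpha m^{r+1}s_{r+1}\le C_r\alpha$. By convexity, $\chi(b)\ge\chi_1(1)|b|$ for $|b|\ge B$. These three bounds prove (8).

Now let
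$$f(\lambda)=\int_{|b|\le B}\big(\phi_t(u\cdot x+\lambda b)-\phi_t(u\cdot x)\big)\,d\nu(u).$$
Since $\phi_t$ is 1-Lipschitz, (8) shows that $f(\lambda)$ differs from $h_t(x+\lambda y)-h_t(x)$ by at most $C_r\alpha B|\lambda|$. Hence $|f|\le C_rR\alpha B$ on $[-1,1]$, and $|f'(0)-\nabla h_t(x)\cdot y|\le C_r\alpha B$. Differentiating under the integral gives $|f^{(r)}|\le C_rB^rt^{1-r}$.

By Taylor's theorem on $[-\eta,\eta]$ and the equivalence of norms on polynomials of degree less than $r$, for $0<\eta\le1$ we have
$$|f'(0)|\le C_r\big(\eta^{-1}R\alpha B+\eta^{r-1}B^rt^{1-r}\big).$$
The choice $\eta=t\alpha^{1/r}/B$ gives $|\nabla h_t(x)\cdot y|\le C_rR\alpha^{1-2/r}/t$. Take the supremum over $y$. ∎

## 4. THE UPPER BOUNDS

It is enough to obtain distortion $1+O(\epsilon)$ for small $\epsilon$.

### 4.1. Smoothed Random Hyperplanes

As in [7], we sample maps to the line that have small stretch. Let $\psi(t)=\Pr[\epsilon G\le t]$, let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$, and put
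$$F(x)=\frac\pi d\big(\psi(g_j\cdot x)\big)_{j\le d}.$$

Fix $x,y$ at angle $\theta>0$. Let $c(t)=x\cos t+v\sin t$ be a unit speed geodesic with $c(\theta)=y$. For a standard Gaussian vector $g$, set
$$V=\frac{|\psi(g\cdot x)-\psi(g\cdot y)|}\theta=\Big|\int_0^1\psi'\big(g\cdot c(s\theta)\big)\;g\cdot c'(s\theta)\,ds\Big|.\tag{9}$$

The quantity $\theta\,\mathbb EV$ is the probability that $\epsilon G$ lies between $g\cdot x$ and $g\cdot y$. This equals $\theta'/\pi$, where $\theta'$ is the angle between the vectors $(x,\epsilon)$ and $(y,\epsilon)$. We have $\sin(\theta'/2)=\sin(\theta/2)/\sqrt{1+\epsilon^2}$. Thus $\theta'$ is a concave function of $\theta$ which is at most $\theta$ and equals $\pi-2\arctan\epsilon$ at $\theta=\pi$. It follows that $1-\epsilon\le\pi\,\mathbb EV\le1$.

The variables $g\cdot c(t)$ and $g\cdot c'(t)$ are independent. Also $\psi'\le1/\epsilon$ and $\mathbb E\psi'(G)\le1/2$. For integers $p\ge2$, Jensen's inequality therefore gives
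$$\mathbb EV^p\le\mathbb E\psi'(G)^p\;\mathbb E|G|^p\le\tfrac12\,p!\,\epsilon^{1-p}.$$
By Bernstein's inequality, the average $\bar V$ over $g_1,\dots,g_d$ is within $\epsilon$ of $\mathbb EV$ except with probability $2e^{-d\epsilon^3/4}$. A union bound over pairs completes the proof of Theorem 1.

For the whole sphere, take an $\epsilon^3$-net of the triples $(x,v,\theta)$ with $x,v$ orthonormal and $0<\theta\le\pi$. It can be chosen of size $(C/\epsilon^3)^{2m+3}$. For a suitable $d=O(m\epsilon^{-3}\log(1/\epsilon))$, with positive probability the estimate holds on the whole net and the standard operator norm bound $\frac1d\sum_j(g_j\cdot z)^2\le9|z|^2$ holds for all $z$.

Moving a triple to the net changes $c(s\theta)$ and $c'(s\theta)$ by $O(\epsilon^3)$. Since $|\psi'|,|\psi''|\le\epsilon^{-2}$, formula (9) and the Cauchy–Schwarz inequality show that $\bar V$ changes by $O(\epsilon)$. This completes the proof of Theorem 3.

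The stretch bound mentioned in Section 1.1 also follows. Weight the law of $g$ by $|g|/\mathbb E|g|$ and divide $\pi\psi(g\cdot x)$ by the same factor. The expected distances do not change, and every resulting map is $O(\sqrt m/\epsilon)$-Lipschitz.

### 4.2. The Two-Dimensional Sphere

Let $D\ge2$ be a power of two and let $\delta=1/D$. We construct a map $F$ with $O(D^3)$ coordinates such that
$$\|F(x)-F(y)\|=\big(1/\pi+O(\delta^2)\big)\angle(x,y)\qquad\text{for all }x,y\in S^2.\tag{10}$$
Taking $D\asymp\epsilon^{-1/2}$ then completes the proof of Theorem 2.

*A quadrature rule:* By Carathéodory's theorem, there is a probability measure $\lambda$ on $O(D^2)$ points of $S^2$ that agrees with $\sigma$ on polynomials of degree at most $8D$. Let $T$ be the Chebyshev polynomial of degree $2D$. For $\delta\le A\le1$ put
$$R_A(t)=\frac{A}{A^2+t^2}\Big(1-\frac{T(t)}{T(\mathrm iA)}\Big).$$
The number $T(\mathrm iA)$ is real, with absolute value $\cosh(2D\operatorname{arsinh}A)\ge2$. Hence $R_A$ is an even polynomial of degree $2D-2$, and $R_A(t)\asymp A/(A^2+t^2)$ on $[-1,1]$. Let $p$ be the multiple of $R_\delta^2$ with $\int_{-1}^1p=1$. On $[-1,1]$ it satisfies
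$$p(t)\asymp\frac{\delta^3}{(\delta+|t|)^4}.$$

**Claim 6.** *Let $z,v\in\mathbb R^3$ be orthonormal, and write $a=u\cdot z$ and $b=u\cdot v$ for $u\in S^2$. Then*

1. *$\lambda\{|a|\le A\}\lesssim A$ and $\lambda\{|a|\le A,\ |b|\le A\}\lesssim A^2$ for all $A\ge\delta$;*
2. *$\int p(a)|b|\,d\lambda=1/\pi+O(\delta^2)$;*
3. *$\int_{|b|\le|a|}p(a)|b|\,d\lambda\lesssim\delta^2$.*

*Proof:* Under $\sigma$, the variable $a$ is uniform on $[-1,1]$, and $(a,b)$ has bounded density on $[-\frac12,\frac12]^2$. Outside this square, $R_A(a)R_A(b)\lesssim1$. So for $\delta\le A\le1$, both $R_A(a)$ and $R_A(a)R_A(b)$ have integral $O(1)$ under $\sigma$, and hence under $\lambda$. Since $R_A\gtrsim1/A$ on $[-A,A]$, part 1 follows. It is trivial for $A>1$.

On $[-1,1]$, the function $q(t)=\int_{-1}^1|t-s|\,p(s)\,ds$ is a polynomial of degree $4D-2$, and
$$0\le q(t)-|t|=2\int_{|t|}^1(s-|t|)\,p(s)\,ds\lesssim\delta^2R_\delta(t).$$
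Since $p\lesssim R_\delta$, replacing $|b|$ by $q(b)$ changes the integral of $p(a)|b|$ by $O(\delta^2)$, under both $\lambda$ and $\sigma$. The two measures agree on $p(a)q(b)$. Finally,
$$\int p(a)|b|\,d\sigma=\frac1\pi\int_{-1}^1p(t)\sqrt{1-t^2}\,dt=\frac1\pi+O(\delta^2),$$
which proves part 2.

For part 3, split into the ranges $|a|\le\delta$ and $A/2<|a|\le A$, for $A=2\delta,4\delta,\dots,1$. By part 1, the range with upper end $A$ contributes $O(\delta^3A^{-4}\cdot A\cdot A^2)=O(\delta^3/A)$. These terms sum to $O(\delta^2)$. ∎

*Layers:* We split $p$ into pieces that are roughly constant on their supports. Let $\mathcal A=\{\delta,2\delta,4\delta,\dots,1/2\}$. For $A\in\mathcal A$, let $p_A$ vanish outside $[-A,A]$, and for $|t|\le A$ put
$$p_A(t)=p(t)\,\frac{A^{-4}}{\sum_{A'\in\mathcal A,\ A'\ge|t|}(A')^{-4}}.$$
The denominator is $\asymp(\delta+|t|)^{-4}$. Writing $w_A=\int p_A$, we obtain
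$$w_A\asymp(\delta/A)^3,\qquad p_A\asymp w_A/A\ \text{ on }[-A,A],\qquad\sum_{A\in\mathcal A}w_AA^2\lesssim\delta^2.\tag{11}$$
The sum $\tilde p=\sum_Ap_A$ equals $p$ on $[-\frac12,\frac12]$ and vanishes elsewhere, so $0\le p-\tilde p\lesssim\delta^3$ on $[-1,1]$.

*The embedding:* For $u$ in the support of $\lambda$, let $\varphi_u(x)\in\mathbb R/2\pi\mathbb Z$ be the longitude of $x$ about the axis $u$. For $A\in\mathcal A$, let $I_{u,A}(x)$ be the arc of $\mathbb R/2\pi\mathbb Z$ with center $\varphi_u(x)$ and length
$$\frac{2\pi}{w_A}\int_{-1}^{u\cdot x}p_A(t)\,dt.$$
The arc is empty when $u\cdot x\le-A$ and is the whole circle when $u\cdot x\ge A$, so the longitude is never needed near $\pm u$. Divide the circle into $1/A$ equal arcs $E$. The coordinates of $F$ are
$$F_{u,A,E}(x)=\lambda(u)\,\frac{w_A}{2\pi}\cdot\operatorname{length}\big(I_{u,A}(x)\cap E\big).$$
They are Lipschitz, and their number is $O(D^2)\sum_A1/A=O(D^3)$. We verify (10) in three steps.

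*Expansion:* Move at unit speed along a geodesic, with position $z$ and velocity $v$, and define $a,b$ as in Claim 6. The arc $I_{u,A}$ changes only while $|a|\le A$. Its endpoints then have velocities $\dot\varphi_u\pm\pi p_A(a)b/w_A$, where $|\dot\varphi_u|\le2$. Recall that $|s+t|+|s-t|=2\max\{|s|,|t|\}$. At almost every such time, the coordinates belonging to $(u,A)$ therefore have total speed at most
$$\lambda(u)\max\{w_A,\ p_A(a)|b|\}.$$
By (11), the maximum equals $p_A(a)|b|$ unless $|b|\lesssim A$. By Claim 6 and (11), the speed of $F$ is at most
$$\int p(a)|b|\,d\lambda+\sum_AO(w_AA^2)=\frac1\pi+O(\delta^2).$$

*Contraction for $\theta=\angle(x,y)\le\pi/2$:* Let $c(t)$, $|t|\le\theta/2$, be the geodesic from $x$ to $y$. Put $a=u\cdot c(t)$ and $b=u\cdot c'(t)$. The sum of all coordinates belonging to $u$ has derivative $\lambda(u)\tilde p(a)b$ along $c$. Hence
$$\|F(x)-F(y)\|\ge\int_{-\theta/2}^{\theta/2}\int\tilde p(a)\,b\,\operatorname{sign}\big(u\cdot c'(0)\big)\,d\lambda\,dt.$$
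We have $u\cdot c'(0)=b\cos t+a\sin t$ and $|t|\le\pi/4$, so this number has the sign of $b$ whenever $|b|>|a|$. By parts 2 and 3 of Claim 6, the inner integral is at least $1/\pi-O(\delta^2)$.

*Contraction for $\theta>\pi/2$:* Since $p_A$ is even, the arcs $I_{u,A}(x)$ and $I_{u,A}(-x)$ are complementary up to endpoints. An arc $E$ with no endpoint of $I_{u,A}(x)$ in its interior therefore contributes exactly $\lambda(u)w_AA$ to $\|F(x)-F(-x)\|$. For each $(u,A)$ at most two arcs $E$ are exceptions, and none is unless $|u\cdot x|\le A$. Part 1 of Claim 6 and (11) give
$$\|F(x)-F(-x)\|\ge\sum_Aw_A-\sum_AO(w_AA^2)=1-O(\delta^2).$$
By the triangle inequality and the expansion bound,
$$\|F(x)-F(y)\|\ge1-O(\delta^2)-(\pi-\theta)\Big(\frac1\pi+O(\delta^2)\Big)=\frac\theta\pi-O(\delta^2).$$
This proves (10), and with it Theorem 2. ∎
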